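\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Interpolation on the Sites and Locality of the Free Energy in Diluted Spin Glass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Ising spin glasses with symmetric integrable couplings, in zero field, on random graphs with $N$ sites and independent edges of arbitrary probabilities $O(1/N)$. We prove that, at every temperature, the free energy converges as soon as the graphs converge locally, and that its limit depends on the graphs only through their local limit. In particular, the M\'ezard-Parisi formula, recently established on the Erd\H os-R\'enyi graph, holds on the balanced bipartite random graph, and on every block model of constant mean degree. The ground state energy is also local. No convexity of the interaction is required, because we interpolate on the sites: each spin is cut into two halves, and the halves are glued again in a different way. For models with finitely many species and arbitrary sign symmetric multi-spin interactions, this gives a limiting pressure which is concave in the densities and invariant under coverings. For couplings $\pm1$ and even degree, we also prove that the bipartite and the ordinary random regular graph have the same free energy.
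\end{abstract}

\section{Introduction}

Our aim is to understand to what extent the free energy of a spin glass of finite connectivity is determined by the local structure of its graph. The cavity theory of M\'ezard and Parisi \cite{MP} is formulated on a tree. A tree carries no frustration, so it has to be closed into a finite graph. One normally takes the Erd\H os-R\'enyi graph, which gives the Viana-Bray model \cite{VB}, or a random regular graph. For an antiferromagnet the choice matters: a random bipartite graph can have the same local limit as the Erd\H os-R\'enyi graph, and it is not frustrated. For symmetric random couplings one expects the choice to be immaterial, even in the phase with broken replica symmetry.

The rigorous theory rests on the interpolations of Guerra and Toninelli \cite{GT} and of Guerra \cite{Gu}, where the difference of two free energies is given by a sum rule whose corrections are squares. Guerra's broken replica symmetry bound was extended to diluted models in \cite{FL}, \cite{PT}, and its sharpness was recently proven in \cite{OA}, \cite{Pa}. The squares come from the convexity of the interaction as a function of the overlaps. Already on a bipartite graph they are replaced by products with no sign.

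Independence of the geometry is known for ferromagnets \cite{DM}, for spin glasses at high temperature (see \cite{MR}), and in diluted models where the usual interpolation works in both directions, such as Kac limits \cite{FT} and spatially coupled chains \cite{GMU}. For fully connected Gaussian models, Bates and Sohn \cite{BS} proved one inequality between balanced multi-species models and their one species counterparts, and Chen, Issa and Mourrat \cite{CIM} proved equality. See also \cite{EA} for lattices of large dimension. In these last results the connectivity is infinite, and only the overlaps of two replicas enter. At finite connectivity the overlaps of any number of replicas have to be controlled.

Here we obtain the missing sign from the sites. A site of Poisson degree consists of two identically distributed halves, joined by an infinitely strong bond. By gauge symmetry this bond has a random sign, so it is a convex interaction, whatever the true interactions are. Interpolating on these bonds, we find that the pressure cannot decrease when two species of sites are merged. A second argument, based on the convexity of $\log Z$ in the coupling constants, shows that the pressure does not change if the two species have the same local structure.

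The result is locality of the free energy, at all temperatures, among all graphs with independent edges of probabilities $O(1/N)$, for symmetric integrable couplings in zero field. We do not reach arbitrary graphs of large girth. The theorem of \cite{OA}, \cite{Pa} is used only to name the limit when the local limit is the Poisson tree.

The paper is arranged as follows. Section 2 introduces the models. Section 3 recalls the broken replica symmetry {\it Ansatz}, and the property of its one site term that suggests our method. The main results are stated in Section 4, and proven in Sections 5, 6 and 7. Section 8 deals with the ground state and the internal energy, and Section 9 with thick lattices and fixed connectivity. Section 10 contains conclusions and open problems.

\section{The basic definitions for diluted spin glass models}

Let $G_N$ be a random graph on $N$ sites, whose edges are present independently, with probabilities satisfying
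\begin{equation}\label{pij}
\sup_{N,i,j} Np_{ij}<\infty .
\end{equation}
The couplings $J_{ij}$ are independent copies of a symmetric variable $J$, with $E|J|<\infty$. We write $\Av$ for the uniform average over spins $\sigma_i=\pm1$, and put
$$
Z_N=\Av\exp\Bigl(\beta\sum_{(i,j)\in G_N}J_{ij}\sigma_i\sigma_j\Bigr).
$$
The pressure $N^{-1}E\log Z_N$ is $-\beta$ times the free energy per site, up to the constant $\log2$. We say that $G_N$ has the local limit $\cT$, a law on rooted graphs, if for each $r$ the ball of radius $r$ around a uniform site converges in law to the ball around the root under $\cT$.

The proofs take place in a class of multi-spin models. A {\it system} has a finite set $X$ of species, with $n_x$ sites of species $x$, and finitely many kinds $e$ of interaction. To each kind belongs a random function $\theta_e$ of $k=k_e$ spins, with $E\|\theta_e\|<\infty$ in the supremum norm. We always assume {\it sign symmetry}: the law of $\theta_e$ is unchanged when any one of its arguments is reversed. Examples are $J\sigma_1\cdots\sigma_k$, for any $k\ge1$, and the clauses of random $k$-SAT.

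For each $e$ and $\bx\in X^{k}$ there is an independent Poisson number, of mean $\Lambda_e(\bx)$, of terms $\theta_e(\sigma_{i_1},\dots,\sigma_{i_k})$. Each term has its own copy of $\theta_e$, and its {\it legs} $i_j$ are independent and uniform in the species $x_j$. The sum of all terms is $-H$, and
$$
\Psi=E\log\Av\exp(-\beta H).
$$

A {\it model} $M$ is given by densities $\rho_x>0$ and $\lambda_e(\bx)\ge0$. Its system of size $N$ has $n_x=\lceil N\rho_x\rceil$ and $\Lambda=N\lambda$, and we put $\alpha_N(M)=\Psi/N$. We do not require $\sum_x\rho_x=1$. The Viana-Bray model of mean degree $c$ has one species, $\theta=J\sigma_1\sigma_2$, $\rho=1$ and $\lambda=c/2$.

\begin{definition}
Let $\pi$ map $X$ onto a set $Y$. The merged model $\pi M$ has species $Y$, and densities
$$
\bar\rho_y=\sum_{\pi x=y}\rho_x,\qquad \bar\lambda_e(\by)=\sum_{\pi\bx=\by}\lambda_e(\bx).
$$
The defect of $\pi$ is
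$$
\Delta=\sum_e E\|\theta_e\|\sum_{\by}\sum_{j=1}^{k_e}\ \sum_{x:\,\pi x=y_j}
\Bigl|\sum_{\bx:\,\pi\bx=\by,\ x_j=x}\lambda_e(\bx)-\frac{\rho_x}{\bar\rho_{y_j}}\bar\lambda_e(\by)\Bigr| .
$$
We call $\pi$ a covering if $\Delta=0$.
\end{definition}

In a covering each leg, taken alone, is uniformly distributed in its merged species. The correlations between the legs of one term are arbitrary.

We denote by $\omega$ the Boltzmann state, and by $\med{\cdot}$ the average over independent replicas $\sigma^1,\sigma^2,\dots$ and over the disorder. We put $\sigma_i^{[p]}=\sigma_i^1\cdots\sigma_i^p$. {\it The index $p$ always runs over the positive even integers.}

If the means $\Lambda$ depend on a parameter $t$, differentiation of the Poisson weights gives
\begin{equation}\label{der}
\frac{d\Psi}{dt}=\sum_{e,\bx}\frac{d\Lambda_e(\bx)}{dt}\,
E\log\omega\bigl(\exp\beta\theta_e(\sigma_{i_1},\dots,\sigma_{i_k})\bigr),
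\end{equation}
with a new copy of $\theta_e$ and new legs. For pair interactions, by symmetry of $J$,
\begin{equation}\label{pair}
E\log\omega(e^{\beta J\sigma_i\sigma_j})=\sum_p\frac{E\tanh^p\beta J}{p}
\bigl(1-\med{\sigma_i^{[p]}\sigma_j^{[p]}}\bigr).
\end{equation}
The coefficients in (\ref{pair}) add up to $E\log\cosh\beta J$. We will use four elementary facts.

(i) By (\ref{der}), a change of $\Lambda$ into $\Lambda'$ changes $\Psi$ by at most $\beta\sum_{e,\bx}E\|\theta_e\|\,|\Lambda_e(\bx)-\Lambda'_e(\bx)|$.

(ii) The truncation $\theta_e\mathbf 1\{\|\theta_e\|\le R\}$ is sign symmetric, and its effect on $\alpha_N$ vanishes as $R\to\infty$, uniformly in $N$. So it suffices to prove the results of Section 4 when $\beta\|\theta_e\|\le\Theta$, for a constant $\Theta$.

(iii) Suppose that, in addition, the mean number of legs on each site is at most $D$. Then adding one site to a species, at fixed $\Lambda$, changes $\Psi$ by at most $2\Theta D$. In fact, the smaller system is obtained by redistributing the legs of the new site.

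(iv) The law of $H$ is unchanged if a species is divided into parts, and $\Lambda$ is divided, leg by leg, in proportion to their sizes.

\section{The broken replica symmetry {\it Ansatz} and its one site term}

Fix $0<m_1<\dots<m_K<m_{K+1}=1$. A trial field is a measurable function $h(u_0,\dots,u_K)$ of independent uniform variables, where $u_a$ is said to be of level $a$. Different fields in one formula have independent variables, and all other disorder is of level $0$. Let $E_a$ be the average over level $a$. For a positive variable $Z_K$ we define, as in \cite{Gu},
$$
Z_{a-1}^{m_a}=E_aZ_a^{m_a},\qquad \mathcal L(Z_K)=E\log Z_0 .
$$
Let $d$ be Poisson of mean $c$, let $h_j$, $J_j$ be copies of $h$, $J$, and put
\begin{align*}
\bar\alpha(\beta,c)=\inf_{K,m,h}\Bigl\{&\frac c2E\log\cosh\beta J
+\mathcal L\Bigl(\Av\prod_{j=1}^d(1+\sigma\tanh\beta J_j\tanh h_j)\Bigr)\\
&-\frac c2\,\mathcal L\bigl(1+\tanh\beta J\tanh h_1\tanh h_2\bigr)\Bigr\}.
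\end{align*}
The M\'ezard-Parisi formula states that the pressure of the Viana-Bray model converges to $\bar\alpha(\beta,c)$. The upper bound is in \cite{FL}, \cite{PT}. Equality is proven in \cite{OA}, under our first moment assumption; see also \cite{Pa}.

The following observation is not needed in the proofs, but it explains the method. For bounded trial fields,
\begin{equation}\label{RP}
\mathcal L(\cosh h)+\mathcal L(\cosh h')-\mathcal L(\cosh(h-h'))
\end{equation}
is a positive semidefinite kernel in $h,h'$. In fact, let $Z_a$, $Z_a'$ come from $\cosh h$, $\cosh h'$, and let $f_a=(Z_a/Z_{a-1})^{m_a}$. The recursion for $\cosh(h-h')$ gives $Z_aZ_a'(1-\kappa_a)^{1/m_{a+1}}$, where
$$
\kappa_K=\tanh h\tanh h',\qquad
\kappa_{a-1}=E_a\Bigl(f_af_a'\bigl(1-(1-\kappa_a)^{m_a/m_{a+1}}\bigr)\Bigr).
$$
Since $m_a\le m_{a+1}$, the power series in $\kappa_a$ has nonnegative coefficients. Hence each $\kappa_a$ is positive semidefinite, and so is $-m_1^{-1}E\log(1-\kappa_0)$, which equals (\ref{RP}).

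Thus the monotonicity of the $m_a$, which gives the sign in Guerra's sum rule, also gives a reflection positivity through a single site. It implies that the one site term is concave in the intensity of a symmetric Poisson field. For Gaussian fields, concavity properties of this kind were obtained in \cite{CIM}, \cite{Ho}. Lemma \ref{glue} below is a finite volume version, which needs no hierarchical structure.

\section{The main results}

\begin{theorem}\label{local}
Let $G_N$ have independent edges satisfying (\ref{pij}), and let $J$ be symmetric and integrable. If $G_N$ has a local limit $\cT$, then, for every $\beta>0$,
$$
\lim_{N\to\infty}N^{-1}E\log Z_N
$$
exists, and depends only on $\cT$, $\beta$ and the law of $J$. If $\cT$ is the Galton-Watson tree with Poisson offspring of mean $c$, the limit is $\bar\alpha(\beta,c)$.
\end{theorem}

The last case includes the bipartite graph with two equal sides. It also includes block models of constant mean degree, however strong their communities are, and bond percolation with mean degree $c$ on any regular graph of degree proportional to $N$.

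Theorem \ref{local} will be deduced from the following comparison.

\begin{theorem}\label{main}
For every model $M$ with finitely many species and sign symmetric integrable interactions, the limit $\alpha(M)=\lim_N\alpha_N(M)$ exists, and is concave in $(\rho,\lambda)$. For every $\pi$,
\begin{equation}\label{two}
\alpha(M)\le\alpha(\pi M)\le\alpha(M)+\beta\Delta .
\end{equation}
In particular, $\alpha(M)=\alpha(\pi M)$ for every covering.
\end{theorem}

Section 5 gives the existence, the concavity and the first inequality. Section 6 gives the second inequality.

\section{Interpolation on the sites}

Let $U$ be a random function of finitely many spins, with $E\|U\|<\infty$. Among the spins we single out two disjoint groups $I$, $I'$, of $2n$ spins each. Assume that the law of $U$ is invariant under permutations of $I$, under permutations of $I'$, and under the reversal of any one spin of $I\cup I'$. Let $2b_i$ be the largest change of $U$ produced by reversing $\sigma_i$, and assume
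$$
E\cosh^2b_i\le C_0,\qquad i\in I\cup I'.
$$
For a set $\mathcal M$ of disjoint pairs in $I\cup I'$, consider
\begin{equation}\label{Phi}
E\log\Av\Bigl(e^{U}\prod_{(i,j)\in\mathcal M}(1+\sigma_i\sigma_j)\Bigr).
\end{equation}
Each factor glues two spins into one, with the correct normalization. By invariance, (\ref{Phi}) depends only on the numbers $a$, $a'$ of pairs inside $I$, $I'$, and on the number $g$ of pairs across. We call it $\Phi(a,a',g)$.

\begin{lemma}\label{glue}
We have $\Phi(n,n,0)\le\Phi(0,0,2n)+Cn^{2/3}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
We follow the scheme used for ordinary edges, at prescribed degrees, in \cite{BGT}, \cite{Sa}. Call a spin free if it is in no pair, and let $\omega$ be the state associated with (\ref{Phi}). For distinct free $i,j$, the variable $\omega(\sigma_i\sigma_j)$ is symmetric. So gluing them changes $\Phi$ by
\begin{equation}\label{incr}
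E\log\bigl(1+\omega(\sigma_i\sigma_j)\bigr)=\frac12E\log\bigl(1-\omega(\sigma_i\sigma_j)^2\bigr)
=-\sum_p\frac1p\med{\sigma_i^{[p]}\sigma_j^{[p]}} .
\end{equation}
Conditioning on all spins but $\sigma_i$, we get $|\omega(\sigma_i\sigma_j)|\le\tanh b_i$. The series has nonnegative terms, its sum is at most $C_0$, and the part with $p>r$ is at most $C_0/r$. The admissible triples are closed under decreasing a coordinate, so $\Phi$ is $C_0$-Lipschitz in the $\ell^1$ distance. We extend it to $\mathbb Z^3$ with the same constant.

Suppose that at $(a,a',g)$ each group has at least $r\ge2$ free spins. Choose $r$ of them in each group, and let $q_p$, $q_p'$ be the averages of $\sigma_i^{[p]}$ over these two sets. Let $u_p$, $u_p'$, $v_p$ be the values of $\med{\sigma_i^{[p]}\sigma_j^{[p]}}$ for distinct free spins in $I$, in $I'$, and across. Then
$$
\med{(q_p-q_p')^2}=\frac2r+\Bigl(1-\frac1r\Bigr)(u_p+u_p')-2v_p\le\frac2r+u_p+u_p'-2v_p .
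$$
We use this for $p\le r$, and the bound on the tail for $p>r$. By (\ref{incr}),
\begin{multline}\label{step}
\Phi(a,a',g+1)-\tfrac12\Phi(a+1,a',g)-\tfrac12\Phi(a,a'+1,g)\\
=\sum_p\frac{u_p+u_p'-2v_p}{2p}\ \ge\ \sum_{p\le r}\frac{\med{(q_p-q_p')^2}}{2p}-\frac{\log r+C_0}{r}.
\end{multline}

We may assume $n\ge2$. Take $r=\lceil n^{2/3}\rceil$ and $m=2n-2r$. Let $S_l$ be binomial with parameters $l$ and $1/2$, and put
$$
\phi(g)=E\,\Phi(S_{m-g},\,m-g-S_{m-g},\,g),\qquad 0\le g\le m.
$$
Then $\phi(g+1)-\phi(g)$ is the mean of the left side of (\ref{step}) at $(S_l,l-S_l,g)$, where $l=m-g-1$. At this point the numbers of free spins are $2r+1\pm(2S_l-l)$. By Hoeffding's inequality both are at least $r$, except with probability $2e^{-r^2/4n}$. Therefore
$$
\phi(m)-\phi(0)\ge-2n\Bigl(\frac{\log r+C_0}{r}+4C_0e^{-r^2/4n}\Bigr)\ge-Cn^{2/3}.
$$
Finally, by the Lipschitz property, $\phi(0)$ and $\phi(m)$ are within $C(r+\sqrt n)$ of $\Phi(n,n,0)$ and $\Phi(0,0,2n)$, respectively.
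\end{proof}

\begin{lemma}\label{merge}
Consider a system with $\beta\|\theta_e\|\le\Theta$, and mean number of legs at most $D$ on each site. Merge two species, having $n$ sites in all. Then $\Psi$ decreases by at most $Cn^{5/6}$, where $C$ depends only on $\Theta$ and $D$.
\end{lemma}

\begin{proof}
First let the two species have the same size $s$. Replace them by groups $I$, $I'$ of $2s$ sites each, without changing $\Lambda$, and let $U=-\beta H$ for this enlarged system. The required invariances hold, the last one by sign symmetry. Moreover $b_i$ is at most $\Theta$ times the number of terms touching $i$, which is Poisson with mean at most $D$.

If we glue the sites in pairs inside each group, each leg falls uniformly on the $s$ sites of its species. This is the original system. If we glue each site of $I$ to a site of $I'$, the legs of both species fall uniformly on the same $2s$ sites. This is exactly the merged system. By Lemma \ref{glue}, the loss is at most $Cs^{2/3}$.

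Now let the sizes $n_1,n_2$ be arbitrary. The loss is trivially at most $2\Theta Dn$, so we may assume $n\ge16$. Let $P$ be the power of two in $[\sqrt n,2\sqrt n)$, and $s=\lceil n/(P-2)\rceil$. Then
$$
\lceil n_1/s\rceil+\lceil n_2/s\rceil\le P,\qquad Ps-n\le6\sqrt n .
$$
So we can add $Ps-n$ sites, and divide the two species into $P$ parts of size $s$. We merge these parts two by two, in $\log_2P$ rounds, and then remove the added number of sites. The bound $D$ holds throughout. By (iii), (iv) and the first case, the loss is at most
$$
C\sqrt n+C\sum_{j\ge1}P2^{-j}(2^js)^{2/3}\le C'n^{5/6}. \qedhere
$$
\end{proof}

Take two independent systems of the model $M$, of sizes $N$ and $N'$, and merge the corresponding species. Lemma \ref{merge}, with (iii) for the rounding, gives
$$
N\alpha_N+N'\alpha_{N'}\le(N+N')\alpha_{N+N'}+C(N+N')^{5/6}.
$$
Since $\alpha_N$ is bounded, it converges, by the lemma of de Bruijn and Erd\H os on nearly superadditive sequences \cite{BE}. By repeated doubling we also get, for bounded interactions,
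\begin{equation}\label{finite}
\alpha_N(M)\le\alpha(M)+CN^{-1/6}.
\end{equation}
The limit is additive over disjoint unions. By (i), (iii) and (iv) it is continuous and homogeneous of degree one in $(\rho,\lambda)$, and invariant under proportional division of a species. Lemma \ref{merge} gives $\alpha(M)\le\alpha(\pi M)$. Concavity follows, because the disjoint union of $tM$ and $(1-t)M'$ merges onto $tM+(1-t)M'$.

\section{The reverse inequality for coverings}

In this Section we absorb $\beta$ into $\theta_e$, so that $\|\theta_e\|\le\Theta$. By splitting the kinds, we may assume that each $e$ lives above a single tuple $\by=\by(e)$, with total density $c_e$. Then $\lambda_e=c_e\nu_e$, where $\nu_e$ is a probability on tuples $\bx$. Let $\nu_y$ be the probability $\rho_x/\bar\rho_y$ on $\pi^{-1}(y)$. The map $\pi$ is a covering if and only if the $j$-th marginal of each $\nu_e$ is $\nu_{y_j}$.

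If this fails, we correct each coordinate through a maximal coupling of its law with $\nu_{y_j}$. This changes $\nu_e$, in $\ell^1$, by at most the sum of the $\ell^1$ errors of its marginals, and leaves $\pi M$ unchanged. By (i), the cost is at most the last term in (\ref{two}). So it remains to prove $\alpha(M)\ge\alpha(\pi M)$ for coverings. We first reduce to coverings with a symmetry group.

Let $\Gamma$ be a finite group. For each $e$, let $w_e$ be a probability on $\Gamma^{k}$, invariant under simultaneous right multiplication. Define the model $M(w)$, with species $Y\times\Gamma$, by
$$
\rho_{(y,\gamma)}=\bar\rho_y/|\Gamma|,\qquad
\lambda_e\bigl((y_1,\gamma_1),\dots,(y_k,\gamma_k)\bigr)=c_e\,w_e(\gamma_1,\dots,\gamma_k),
$$
where $\by=\by(e)$. Let $u_e$ be uniform on $\Gamma^k$. By (iv), $\alpha(M(u))=\alpha(\pi M)$.

\begin{lemma}\label{group}
For all such $\Gamma$ and $w$, we have $\alpha(M(w))\ge\alpha(M(u))$.
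\end{lemma}

Let us see why this is enough. The covering conditions are linear equations, with rational coefficients, in the entries of the $\nu_y$ and $\nu_e$. By continuity, we may assume that all entries are multiples of $1/m$, for some integer $m$. Choose maps $f_y$ from $\{1,\dots,m\}$ to $\pi^{-1}(y)$ that carry the uniform law to $\nu_y$. Make a list of $m$ tuples with multiplicities $m\nu_e$. Their $j$-th coordinates have multiplicities $m\nu_{y_j}$. Hence there are permutations $\chi_{e,j}$ such that the $l$-th tuple is $(f_{y_j}(\chi_{e,j}(l)))_{j}$.

Let $\Gamma$ be the group of all permutations of $\{1,\dots,m\}$, and $w_e$ the law of $(\chi_{e,1}\gamma,\dots,\chi_{e,k}\gamma)$, for uniform $\gamma$. The map $(y,\gamma)\mapsto f_y(\gamma(1))$ merges $M(w)$ onto $M$. By Section 5 and Lemma \ref{group},
$$
\alpha(M)\ge\alpha(M(w))\ge\alpha(M(u))=\alpha(\pi M).
$$

To prove Lemma \ref{group}, we move from $u$ to $w$ in small steps, and represent each step as a change of coupling constants. Put $v_e=w_e/u_e-1$, a function of zero mean on $\Gamma^k$. Given $\epsilon,\eta>0$, let $\tilde\alpha(t,\delta)$ be the limiting pressure of the model with the following three families of terms.

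\begin{itemize}
\item The {\it main terms} are those of $M((1-t)u+tw)$.
\item The {\it soft terms} of kind $e$ have total density $\epsilon c_e$, and lie above $\by(e)$ with uniform labels $\gamma\in\Gamma^k$. Their function is $(s+\delta v_e(\gamma))\theta_e$, with an independent $s$ uniform in $[0,1]$.
\item The {\it pair terms} are $\pm\sigma_i\sigma_j$, with a fair sign. For each $y$ they have density $\eta$, and both legs uniform among all sites above $y$.
\end{itemize}

Below, $C$ denotes constants that depend only on $M(w)$.

\begin{lemma}\label{shift}
If $0\le t\le t+\epsilon\delta\le1$, then
$|\tilde\alpha(t,\delta)-\tilde\alpha(t+\epsilon\delta,0)|\le C\epsilon\delta^2$.
\end{lemma}

\begin{proof}
Interpolate linearly between the densities of the two models, and apply (\ref{der}). For given $e$ and $\gamma$, let $g(s)=E\log\omega(e^{s\theta_e})$, with legs in the corresponding species. This function is $\Theta$-Lipschitz, and $g(0)=0$. Put $z=\delta v_e(\gamma)$. Since $w_e-u_e=u_ev_e$, the contribution of $e,\gamma$ to the derivative is $N\epsilon c_eu_e(\gamma)$ times
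$$
\int_0^1\bigl(g(s+z)-g(s)\bigr)ds-zg(1)=\int_0^z\bigl(g(1+s)-g(1)-g(s)\bigr)ds .
$$
This is at most $\Theta z^2$ in absolute value.
\end{proof}

\begin{lemma}\label{jensen}
Given $\delta,\eta\in(0,1)$, there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and all $t\in[0,1]$,
$$
\tilde\alpha(t,\delta)\ge\tilde\alpha(t,0)-\epsilon\delta^2 .
$$
\end{lemma}

\begin{proof}
Divide every species into $n$ equal parts, which form $n$ copies $b=1,\dots,n$. Put all legs of each main term in one copy, chosen uniformly. For the soft and pair terms, let each leg choose its copy independently. Call $\tilde\alpha^{(n)}(t,\delta)$ the limiting pressure of this model. Merging the copies, we get from Section 5
\begin{equation}\label{A}
\tilde\alpha(t,\delta)\ge\tilde\alpha^{(n)}(t,\delta).
\end{equation}

For $h\in\Gamma^n$, the relabeling $(y,\gamma,b)\mapsto(y,\gamma h_b,b)$ preserves the law of the main terms, of the pair terms, and of the positions of the soft terms. Hence $\Psi$ is unchanged if the coefficient of each soft term is replaced by
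$$
s+\delta v_e(\gamma_1h_{b_1},\dots,\gamma_kh_{b_k}),
$$
where $b_j$ is the copy of its $j$-th leg. The logarithm of the partition function is convex in these coefficients. Their average over $h$ is $s$ when the $b_j$ are distinct, and this fails with probability at most $k^2/n$. By Jensen's inequality,
\begin{equation}\label{B}
\tilde\alpha^{(n)}(t,\delta)\ge\tilde\alpha^{(n)}(t,0)-C\epsilon/n .
\end{equation}

We claim that, for $\epsilon\le\epsilon_0$, with $\epsilon_0$ independent of $n$ and $t$,
\begin{equation}\label{Cc}
\tilde\alpha^{(n)}(t,0)\ge\tilde\alpha(t,0)-\epsilon\delta^2 .
\end{equation}
If the legs of each soft and pair term are also kept in one copy, the copies decouple, and the limiting pressure is $\tilde\alpha(t,0)$. We interpolate linearly from this model to that of $\tilde\alpha^{(n)}(t,0)$, and estimate (\ref{der}) divided by $N$.

For a finite set $S$ of replicas, let $q_S^{y,b}$ be the average of $\prod_{r\in S}\sigma_i^r$ over the sites above $y$ in copy $b$. Let $\bar q_S^{\,y}$ be its mean over $b$, and
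$$
V_p=\sum_y\frac1n\sum_b\med{(q_S^{y,b}-\bar q_S^{\,y})^2},\qquad |S|=p .
$$
By (\ref{pair}), the pair terms contribute $\eta\sum_p p^{-1}(\tanh1)^pV_p$.

For a soft term, write $e^{s\theta_e}=e^{\Theta}(1-\varphi)$, where $0\le\varphi\le\tau=1-e^{-2\Theta}$. Then
$$
\log\omega(e^{s\theta_e})=\Theta-\sum_{l\ge1}\frac{\omega(\varphi)^l}{l}.
$$
Write the $l$-th power with $l$ replicas, and average over $s$ and $\theta_e$. By sign symmetry, we obtain a function which is even in the vector $(\sigma^1_{i_j},\dots,\sigma^l_{i_j})$, for each leg $j$. Its Fourier expansion contains only sets $S$ of even size. Hence, when the legs are averaged over copy $b$, we get a polynomial $P_{e,l}(q^b)$ in the $q_S^{y,b}$, with $S\subset\{1,\dots,l\}$ even. When the legs choose their copies independently, we get $P_{e,l}(\bar q)$. The soft terms thus contribute
$$
\epsilon\sum_ec_e\sum_{l\ge1}\frac1l\Bigl\langle\frac1n\sum_bP_{e,l}(q^b)-P_{e,l}(\bar q)\Bigr\rangle .
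$$
The bracket is at most $\tau^l$ in absolute value. By Taylor's formula around $\bar q$, whose linear term averages to zero, it is also at most $C_l\sum_{p\le l}V_p$. Here $C_l$ depends only on $l$ and $M(w)$.

Choose $L$ so that $\sum_ec_e\sum_{l>L}\tau^l/l\le\delta^2$. Then choose $\epsilon_0$ so small that the terms with $l\le L$ are dominated by the contribution of the pair terms. The derivative is at least $-\epsilon\delta^2$, which proves (\ref{Cc}). The Lemma follows from (\ref{A}), (\ref{B}) and (\ref{Cc}), as $n\to\infty$.
\end{proof}

Fix $\delta,\eta$, and take $\epsilon\le\min(\epsilon_0,\eta)$ such that $1/(\epsilon\delta)$ is an integer. The two Lemmas give
$$
\tilde\alpha(t+\epsilon\delta,0)\ge\tilde\alpha(t,0)-C\epsilon\delta^2 .
$$
After $1/(\epsilon\delta)$ steps we have $\tilde\alpha(1,0)\ge\tilde\alpha(0,0)-C\delta$. Removing the soft and pair terms by (i), we find
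$$
\alpha(M(w))\ge\alpha(M(u))-C(\delta+\eta).
$$
Since $\delta$ and $\eta$ are arbitrary, Lemma \ref{group} and Theorem \ref{main} are proven.

\section{From coverings to the local limit}

We now prove Theorem \ref{local}, in three steps. By truncation, we take $J$ bounded.

\medskip
{\it Passage to a kernel.} Let $W_N$ be the function on $[0,1]^2$ equal to $Np_{ij}$ on the square $(i,j)$ of the $N\times N$ grid. Introduce the cut norm
$$
\|V\|_\square=\sup_{|f|,|g|\le1}\Bigl|\int V(u,v)f(u)g(v)\,du\,dv\Bigr| .
$$
We use the compactness theorem of \cite{LS}, \cite{BC}: any sequence of uniformly bounded symmetric matrices, of growing size, has a subsequence which converges in cut norm, after relabeling the indices, to a bounded symmetric kernel $W$. It is enough to show that along any such subsequence the pressure converges to a number determined by $\cT$.

Replacing the Bernoulli edges by Poisson numbers of edges, of the same means, changes $E\log Z_N$ by $O(\sum p_{ij}^2)=O(1)$. For two Poisson graphs on $N$ sites, (\ref{der}) and (\ref{pair}) give
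\begin{equation}\label{cut}
|\Psi-\Psi'|\le N\,E(\log\cosh\beta J)\,\|W_N-W_N'\|_\square .
\end{equation}
For a finite measurable partition $\cP$ of $[0,1]$, let $W_\cP=E(W|\cP\otimes\cP)$. Let $M_\cP$ be the model whose species are the cells of positive measure, with $\rho_x=|x|$ and $\lambda(x,x')=\frac12\int_{x\times x'}W$. Passing to a common refinement, (i) and (iv) give
$$
|\alpha(M_\cP)-\alpha(M_{\cP'})|\le\beta E|J|\,\|W_\cP-W_{\cP'}\|_1 .
$$
So $\alpha(M_\cP)$ tends to a number $\alpha(W)$ as $\|W_\cP-W\|_1\to0$. If $\cP$ consists of intervals, the system of size $N$ of $M_\cP$ is, up to $O(1)$ sites and edges, a Poisson graph on $N$ sites whose kernel tends to $W_\cP$ in $L^1$. By (\ref{cut}),
$$
N^{-1}E\log Z_N\to\alpha(W).
$$

\medskip
{\it The tree of the kernel.} Consider the branching process where an individual of type $u$ has children whose types form a Poisson process of intensity $W(u,v)\,dv$. Let $T_u$ be the law of the tree grown from $u$, with the types erased. We claim that
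\begin{equation}\label{tree}
\cT=\int_0^1T_u\,du .
\end{equation}
By (\ref{pij}), the usual exploration couples a ball of fixed radius in $G_N$ with the branching process of $W_N$, with probability tending to one. Now let $t$ be a tree of depth at most $r$, whose root has $n_s$ subtrees equal to $s$. The probability that the first $r$ generations form $t$ is
$$
F_{r,t}(u)=e^{-(W1)(u)}\prod_s\frac{(WF_{r-1,s})(u)^{n_s}}{n_s!},
$$
where $W$ acts as an integral operator. For $|f_N|\le1$ we have
$$
\|W_Nf_N-Wf\|_1\le\|W_N-W\|_\square+\|W\|_\infty\|f_N-f\|_1 .
$$
By induction on $r$, the functions $F_{r,t}$ of $W_N$ converge in $L^1$ to those of $W$. This proves (\ref{tree}).

\medskip
{\it What the tree determines.} The relation between such trees and fractional isomorphism of kernels is studied in \cite{HHL}. We give the short argument that we need. Identify a tree with the configuration of the subtrees of its root. Then $T_u$ is the law of a Poisson process, of intensity
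\begin{equation}\label{int}
\int W(u,v)\,T_v\,dv .
\end{equation}
A mixture of laws of Poisson processes determines its mixing measure, because its generating functional is the Laplace transform of that measure. The inverse map is Borel, as for any Borel injection of standard Borel spaces.

We apply this fact twice. By (\ref{tree}), $\cT$ determines the image $\mu$ of $du$ under $u\mapsto T_u$. Further, $T_u$ determines (\ref{int}), and hence the image $\mu_{T_u}$ of $W(u,v)\,dv$ under $v\mapsto T_v$. The rule $T\mapsto\mu_T$ does not depend on $W$.

Fix an increasing sequence of finite partitions that generates the Borel sets of the space of laws on trees. Let $\cQ_m$ be their preimages under $u\mapsto T_u$, and $\mathcal C$ the $\sigma$-algebra generated by the $\cQ_m$. The model $M_{\cQ_m}$ has densities
$$
\rho_B=\mu(B),\qquad\lambda(B,B')=\frac12\int_B\mu_T(B')\,\mu(dT).
$$
So it depends only on $\cT$.

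For $B\in\mathcal C$, the function $u\mapsto\int_BW(u,v)\,dv$ is $\mathcal C$-measurable. It therefore equals $\int_B\bar W(u,v)\,dv$, where $\bar W=E(W|\mathcal C\otimes\mathcal C)$. Let $\cP$ refine $\cQ=\cQ_m$. The map merging $M_\cP$ onto $M_\cQ$ has defect
\begin{align*}
\Delta&=E|J|\,\bigl\|E(W|\cP\otimes\cQ)-W_\cQ\bigr\|_1\\
&=E|J|\,\bigl\|E(\bar W-W_\cQ\,|\,\cP\otimes\cQ)\bigr\|_1\le E|J|\,\|\bar W-W_\cQ\|_1 .
\end{align*}
We apply Theorem \ref{main}, and let $W_\cP\to W$. This gives
$$
0\le\alpha(M_{\cQ_m})-\alpha(W)\le\beta E|J|\,\|\bar W-W_{\cQ_m}\|_1 .
$$
The right side vanishes as $m\to\infty$, by martingale convergence. Hence $\alpha(W)$ depends only on $\cT$. The Poisson tree is the local limit of the Erd\H os-R\'enyi graph, so in that case the value is $\bar\alpha(\beta,c)$. Theorem \ref{local} is proven.

\section{The ground state energy and the internal energy}

For a system with $n$ sites,
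$$
0\le E\max_\sigma(-H)-\beta^{-1}\Psi\le\beta^{-1}n\log2 .
$$
So the limits $N\to\infty$ and $\beta\to\infty$ can be exchanged, and we have

\begin{theorem}
Under the assumptions of Theorem \ref{local}, the mean ground state energy per site converges, and its limit depends only on $\cT$ and the law of $J$. Under those of Theorem \ref{main}, it converges, and its limit is invariant under coverings.
\end{theorem}

For example, let $A$ be an $n\times n$ matrix with independent entries, distributed as $J$ with probability $c/n$, and zero otherwise. Then
$$
\lim_{n\to\infty}\frac1{2n}E\max_{\sigma,\sigma'\in\{\pm1\}^n}\sum_{i,j}A_{ij}\sigma_i\sigma'_j
=\lim_{\beta\to\infty}\beta^{-1}\bar\alpha(\beta,c).
$$
As a second example, divide the variables of random $k$-SAT or $k$-XORSAT into $k$ equal groups, and let each clause take one variable from each group. After a random ordering of the legs, this is a covering of the usual model. So the limiting optimal fraction of satisfied clauses is the usual one, for every $k$ and every density.

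Concavity also excludes a latent heat. The mechanism is the one behind the differentiability of the Parisi formula \cite{Pd}: a convex function with an upper bound on its second differences is differentiable.

\begin{theorem}
Let $M$ be as in Theorem \ref{main}, with $B=\sum_{e,\bx}\lambda_e(\bx)E\|\theta_e\|^2$ finite. Then $\alpha(M)$ is differentiable in $\beta>0$, and its derivative is $B$-Lipschitz.
\end{theorem}

\begin{proof}
Let $\alpha^*$ be the pressure when each term independently receives the inverse temperature $\beta+s$ or $\beta-s$, with equal probabilities. By concavity in $\lambda$, we have $\alpha(\beta+s)+\alpha(\beta-s)\le2\alpha^*$. The second derivative of $z\mapsto\log\omega(e^{z\theta})$ is at most $\|\theta\|^2$, so (\ref{der}) gives $\alpha^*\le\alpha(\beta)+Bs^2/2$. Since $\alpha$ is convex in $\beta$, its second differences lie between $0$ and $Bs^2$.
\end{proof}

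\section{Thick lattices and fixed connectivity}

The site interpolation also applies to two families of graphs outside the class of Theorem \ref{local}.

First take $L$ blocks of $n$ sites, any symmetric stochastic $L\times L$ matrix $P$, and pair interactions with $\Lambda(x,x')=cnP_{xx'}/2$. For example, $P$ may be the nearest neighbor walk on a torus of any side and dimension. Let $\alpha_n^{VB}$ be the pressure of the Viana-Bray model on $n$ sites.

\begin{theorem}
For bounded symmetric $J$,
$$
\alpha_n^{VB}\le\frac{\Psi}{Ln}\le\bar\alpha(\beta,c)+Cn^{-1/6},
$$
where $C$ does not depend on $n$, $L$ or $P$. Hence the pressure tends to $\bar\alpha(\beta,c)$ as $n\to\infty$, uniformly in the size and geometry of the lattice.
\end{theorem}

\begin{proof}
Merge the blocks two by two, in rounds. Round $j$ has at most $2^{1-j}L$ mergers, each involving at most $2^jn$ sites. By Lemma \ref{merge}, the total loss is at most $CLn^{5/6}$. We end with the Viana-Bray model on $Ln$ sites, and (\ref{finite}) gives the upper bound.

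For the lower bound, interpolate linearly from the identity matrix to $P$. Let $q_p^x$ be the average of $\sigma_i^{[p]}$ over block $x$. From (\ref{der}) and (\ref{pair}) we get the sum rule
$$
\frac{\Psi}{Ln}=\alpha_n^{VB}+\frac c{4L}\sum_p\frac{E\tanh^p\beta J}{p}\sum_{x,x'}P_{xx'}
\int_0^1\med{(q_p^x-q_p^{x'})^2}_t\,dt ,
$$
whose corrections are nonnegative.
\end{proof}

Next consider graphs of fixed degree $d$. Let $\Psi^{\rm reg}_N$ refer to a uniform pairing of the $dN$ half edges. For even $N$, let $\Psi^{\rm bip}_N$ refer to a uniform matching between the half edges of two sides of $N/2$ sites.

\begin{theorem}
For $J=\pm1$ with equal probabilities, and $d$ even, $\Psi^{\rm bip}_N/N$ and $\Psi^{\rm reg}_N/N$ have the same limit, at every temperature.
\end{theorem}

\begin{proof}
Let $F(G)$ be the average of $\log Z$ over the signs, on a given graph $G$. It is additive over components. By (\ref{pair}), its increments under addition of an edge are bounded, and form a conditionally negative semidefinite matrix. For any such parameter $EF/N$ converges on random regular graphs \cite{Sa}. So $\Psi_N^{\rm reg}/N$ converges.

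Take the two sides with no edges. To every half edge attach a new spin, coupled to its site by a term $\pm b\,\sigma\sigma'$ in $U$, with a fair sign and $\tanh^2b=\tanh\beta$. Let $I$, $I'$ be the new spins of the two sides, in random order. Gluing two of them, and averaging over the glued spin, produces an edge with coupling $\pm1$, times a fixed constant. Lemma \ref{glue} gives
$$
2\Psi_{N/2}^{\rm reg}\le\Psi_N^{\rm bip}+CN^{2/3}.
$$

In the other direction, cut each site of the bipartite graph into two halves, with $k=d/2$ half edges each. Let $I$, $I'$ be the halves of the two sides. Gluing across produces the oriented model, where each of $N$ sites has $k$ outgoing and $k$ incoming half edges, uniformly matched. Lemma \ref{glue} gives
$$
\Psi_N^{\rm bip}\le\Psi_N^{\rm or}+CN^{2/3}.
$$

Choose the outgoing half edges of each site at random. Then the oriented model gives to a pairing $G$ the probability $O(G)\binom dk^{-N}/(kN)!$, where $O(G)$ counts its Eulerian orientations. For simple $G$, Schrijver's inequality \cite{Sc} states that $O(G)\ge2^{-kN}\binom dk^N$. So, on simple graphs, the ratio of this probability to the uniform one is at least
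$$
4^{-kN}\binom{2kN}{kN}\ge\frac1{dN+1}.
$$
A switching of two edges changes $F$ by at most $4\beta$. By Azuma's inequality, under either law $F$ is within $N^{2/3}$ of its mean, except with probability $2\exp(-N^{1/3}/C)$. The uniform pairing is simple with probability bounded away from zero. Hence, for large $N$, some graph has $F$ within $N^{2/3}$ of both means, and $|\Psi_N^{\rm or}-\Psi_N^{\rm reg}|\le2N^{2/3}$.
\end{proof}

\section{Conclusions and outlook}

For sign symmetric diluted Ising models, the positivity needed in an interpolation can be supplied by the sites, and need not come from the interactions. As a consequence, among graphs with independent edges of probabilities $O(1/N)$, the spin glass free energy is a property of the limiting tree alone. Communities and bipartiteness have no effect on it.

Three questions remain open here. The first is to replace (\ref{pij}) by $\max p_{ij}\to0$, with bounded mean degrees. This would include the bond diluted lattice in large dimension. Lemma \ref{glue} needs large classes of exchangeable sites, which such a lattice does not have. The second is the case of odd fixed degree, where a site has no two equal halves, and beyond it the case of arbitrary graphs of large girth. The third is to express the limit of Theorem \ref{local} by a broken replica symmetry formula for a general tree $\cT$.

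\end{document}
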